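\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Sharp bounds on randomness in the Johnson-Lindenstrauss lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to an additive constant, how many random bits a random linear map needs in order to embed any given $N$-point subset of $\ell_2^n$ into $\ell_2^d$ or $\ell_1^d$ with relative error $\eps$ and failure probability $\delta\le 1/100$. For $C\eps^{-2}\log(N/\delta)\le d\le n/2$ the answer is $\log_2\frac{Nn}{\delta\eps^2d}$. The lower bound holds for every target norm. For a Euclidean target it also holds for nonlinear maps, provided $\eps$ is small, $d\le n/100$ and $N\ge\delta/\eps^2$. The upper bound is attained by a list of maps computable in time $O(n\log n+d^3\log^3n)$; the list is not explicit.

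We also find, for small $\eps$, $n\ge1/\eps$ and $d\ge C\eps^{-2}L$, where $L=\log(1/\delta)$, how much independence among the entries of a Gaussian matrix guarantees the Johnson-Lindenstrauss property in $\ell_1^d$. The threshold is of order $\eps^{-1}\big(1+L/\log(d/L)\big)$, whereas $O(L)$ suffices in $\ell_2^d$.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss lemma~\cite{JL} is usually applied in the following form, in which the map is chosen without looking at the data.
\begin{theorem}\label{thm:JL}
Let $\eps,\delta\in(0,1)$, $N\ge2$ and $d\ge C\eps^{-2}\log(N/\delta)$. There is a random linear map $f\colon\ell_2^n\to\ell_2^d$ such that for each $N$-point set $\mathcal X\subset\ell_2^n$, with probability at least $1-\delta$, the map $f$ preserves all distances in $\mathcal X$ up to a factor $1\pm\eps$.
\end{theorem}
The same is true with $\ell_1^d$ as the target. The Euclidean dimension bound is known to be optimal in a wide range of parameters~\cite{JW,KMN,LN}. This paper concerns another resource, the randomness of $f$. We first recall what is known about it.

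The fast transforms of Ailon and Chazelle~\cite{AC} and Matou\v{s}ek~\cite{Mat} have the form $PHD$, where $D$ is a diagonal matrix of signs, $H$ is the Walsh-Hadamard matrix and $P$ is sparse. Wolff~\cite{Wolff} generated such transforms from $\mathrm{poly}(\eps^{-1}\log(Nn/\delta))$ random bits, for both targets. For the Euclidean target much less is enough. For a single vector, Clarkson and Woodruff~\cite{CW} showed that one can use a matrix of $O(\log(1/\delta))$-wise independent signs. Shorter seeds were obtained in~\cite{KRS} and by Kane, Meka and Nelson~\cite{KMN}, whose seed has length $O(\log n+\log(1/\delta)\log(\eps^{-1}\log(1/\delta)))$. Wolff observed that these methods do not appear to extend to $\ell_1$. This raises two questions: where does the reduction of randomness have to stop, and is $\ell_1$ more expensive than $\ell_2$?

Simple arguments give partial answers to the first question. For a single vector, subsampling in the spirit of Newman~\cite{Newman} shows that $f$ may be drawn from a list of $\mathrm{poly}(n/\delta)$ maps (see~\cite{Meka}). One then treats $N$ points by replacing $\delta$ with $\delta/N^2$. In the other direction, fewer than $n/d$ linear maps always have a common kernel, which forces the list to have length at least of order $Nn/(\delta d)$.

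We show that for $\delta\le1/100$ and $C\eps^{-2}\log(N/\delta)\le d\le n/2$ the shortest list of linear maps has length
\[
 \frac{Nn}{\delta\eps^2d}
\]
up to a universal factor, for both targets. Thus the kernel argument misses a factor $\eps^{-2}$, and the union bound over pairs wastes a factor $N$. The factor $\eps^{-2}$ is an analogue of the entropy loss of extractors found by Radhakrishnan and Ta-Shma~\cite{RT}. Under the further conditions of Theorem~\ref{thm:nonlinear}, nonlinear maps into $\ell_2^d$ do no better.

Measured in bits, then, the two targets cost the same. Measured by independence, they do not. Let $\eps$ be small, $n\ge1/\eps$, and let $d$ be a large constant multiple of $\eps^{-2}\log(1/\delta)$. We prove that the least $l$ for which every matrix with $l$-wise independent Gaussian entries preserves a given vector in $\ell_1^d$ with probability $1-\delta$ is of order
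\[
 \frac1\eps\Big(1+\frac{\log(1/\delta)}{\log(1/\eps)}\Big).
\]
In particular the theorem of Clarkson and Woodruff has no analogue in $\ell_1$, which confirms Wolff's observation for that method. We know of no earlier result on this threshold.

Let us stress that our shortest lists are obtained by a probabilistic argument. We do not solve the problem of finding an \emph{explicit} construction with seed length $O(\log(n/\delta))$.

\section{Notation}

Throughout, $\eps\in(0,1)$, $\delta\in(0,\frac1{100}]$ and $N\ge2$. The dimension $n$ is a power of $2$, which can be arranged by padding with zeros. The letters $C,c$ denote positive universal constants that may change from line to line; constants with subscripts are fixed within a proof. Logarithms are natural unless indicated. We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert-Schmidt norm.

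A map $f$ from $\R^n$ to a normed space \emph{distorts} a pair $\{x,y\}$ if
\[
 \big|\,\|f(x)-f(y)\|-|x-y|\,\big|>\eps|x-y|.
\]
It distorts a vector $x$ if it distorts $\{0,x\}$, and it distorts a set if it distorts some pair of its points. We say ``distorts by $\eps'$'' when $\eps$ is replaced by $\eps'$. A random map is an \emph{$N$-embedding} if every set of at most $N$ points is distorted with probability at most $\delta$. A map generated from $r$ random bits takes at most $2^r$ values.

We put
\[
 M_*=\frac{Nn}{\delta\eps^2d},\qquad L=\log(1/\delta),\qquad
 l_*=\frac1\eps\Big(1+\frac{L}{\log(d/L)}\Big).
\]

\section{The results}

The first two theorems concern the number of random bits.

\begin{theorem}[linear maps]\label{thm:bits}
Assume $C\eps^{-2}\log(N/\delta)\le d\le n/2$.
\begin{enumerate}
\item[(i)] An $N$-embedding whose values are linear maps into $d$-dimensional normed spaces takes at least $cM_*$ values.
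\item[(ii)] For $q\in\{1,2\}$ and every integer $M\ge CM_*$ there are $M$ linear maps $\ell_2^n\to\ell_q^d$ such that a uniformly chosen one is an $N$-embedding. Each of them can be applied with $O(n\log n+d^3\log^3n)$ arithmetic operations. If also $d\ge CN/\eps^2$, they can be chosen so that every $N$-dimensional subspace is distorted with probability at most $\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[arbitrary maps]\label{thm:nonlinear}
Assume $\eps\le c$, $n\ge\eps^{-2}$, $d\le n/100$ and $N\ge\delta/\eps^2$. An $N$-embedding whose values are arbitrary maps $\ell_2^n\to\ell_2^d$ takes at least $cM_*$ values.
\end{theorem}

The third concerns independence. We consider a $d\times n$ matrix $A$ whose entries are all standard Gaussian or all symmetric signs, and the map $f=\sqrt{\pi/2}\,d^{-1}A\colon\ell_2^n\to\ell_1^d$.

\begin{theorem}[limited independence]\label{thm:indep}
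Assume $d\ge C\eps^{-2}L$.
\begin{enumerate}
\item[(i)] If the entries of $A$ are $l$-wise independent and $l\ge Cl_*$, then $f$ distorts any given unit vector $u$ with probability at most $\delta$. In the case of signs we require $\|u\|_\infty\le\eps/4$.
\item[(ii)] Let $\eps\le c$ and $n\ge1/\eps$. In both cases there is a matrix with $l$-wise independent entries, where $l\ge cl_*$, for which $f$ distorts $u=n^{-1/2}(1,\dots,1)$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

Let us spell out some consequences. When $d$ is a large constant multiple of $\eps^{-2}\log(N/\delta)$ and $d\le n/2$, the optimal number of bits in Theorem~\ref{thm:JL} is
\[
 \log_2(Nn/\delta)-\log_2\log(N/\delta)+O(1),
\]
whatever the value of $\eps$. By Theorem~\ref{thm:bits}(i) for two points, a construction that makes each pair fail with probability $\delta/N^2$ must spend $\log_2N-O(1)$ bits more. For embeddings of $N$-dimensional subspaces with $\delta\ge e^{-N}$, in dimension $d\le n/2$ equal to a large constant multiple of $N/\eps^2$, the optimal number is $\log_2(n/\delta)+O(1)$.

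The list in Theorem~\ref{thm:bits}(ii) is drawn once, and with probability at least $1-e^{-Nn}$ it then serves all sets. The bits used to draw it are not counted, and we have no efficient way to certify it.

Theorem~\ref{thm:indep}(ii) also applies to Wolff's transform $PHD$, in which each row of $P$ has $k$ nonzero entries. Indeed, $HDe_1=\pm n^{-1/2}(1,\dots,1)$, so each coordinate of $PHDe_1$ is a normalized sum of $k$ signs. If $k\ge1/\eps$ is a power of $2$, the theorem with $k$ in place of $n$ shows that $\lfloor cl_*\rfloor$-wise independence of these $dk$ signs is not sufficient for the embedding into $\ell_1$.

\section{Proofs}

The proofs rest on four observations.
\begin{enumerate}
\item A linear map of rank $d$ confuses a typical unit vector with a vector of length about $\sqrt{d/n}$. With random signs, about $n/(\eps^2d)$ such vectors can be added at scale $\eps$ without moving far. Each sign then changes what the corresponding map sees.
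\item A nonlinear embedding is within $O(\sqrt\eps)$ of a linear map in Gaussian $L_2$. The first argument survives this error if it is applied to the correlation matrix of a pair of Gaussian points.
\item Conversely, spoiling independent copies of a suitable random map costs about $\eps^2d$ real parameters per copy. A set of $N$ points has only $Nn$ parameters, although it has about $N^2$ pairs.
\item Approximating $|t|$ in Gaussian mean to within $\eps$ takes polynomials of degree about $1/\eps$. Their high-degree part has small variance, so only about $1+L/\log(d/L)$ rows need to be examined at that degree simultaneously.
\end{enumerate}

\subsection{One vector against many linear maps}

The use of signed sums and of a single change of sign below is reminiscent of Bang's solution of the plank problem~\cite{Bang}.

\begin{lemma}\label{lem:flip}
Let $\eps\le\frac1{100}$, $d\le n/2$ and $K\le10^{-9}n/(\eps^2d)$. Let $f_1,\dots,f_K$ be linear maps of rank at most $d$ from $\R^n$ to normed spaces, and let $j\in\{1,\dots,K\}$ be random, with any distribution. Then some vector is distorted by $f_j$ with probability greater than $1/20$.
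\end{lemma}

\begin{proof}
Suppose not. Let $p_i=\Pr(j=i)$ and let $P_i$ be the orthogonal projection onto $(\ker f_i)^\perp$. Averaging over the sphere, we find a unit vector $g$ with
\[
 \sum_i(0.9p_i+0.1/K)|P_ig|^2\le d/n.
\]
The vectors $w_i=P_ig$ satisfy $f_i(w_i)=f_i(g)$, $\E|w_j|^2\le5/9$ and $\sum_i|w_i|^2\le10Kd/n$.

Put $t=20\eps$. For independent symmetric signs $\sigma_i$, independent of $j$, let
\[
 z=t\sum_i\sigma_iw_i,\qquad x=g+z.
\]
Denote by $z^\pm,x^\pm$ the vectors obtained by setting $\sigma_j=\pm1$. As $x$ is independent of $j$,
\begin{equation}\label{eq:flip}
 \Pr(f_j\text{ distorts }x^+)+\Pr(f_j\text{ distorts }x^-)=2\Pr(f_j\text{ distorts }x)\le0.1.
\end{equation}
Likewise $z^-$ is distorted with probability at most $0.1$, and $g$ with probability at most $0.05$. We have $\E|z^-|^2=t^2\sum_i|w_i|^2\le4\cdot10^{-6}$. Markov's inequality gives $\Pr(|z^-|>0.01)\le0.04$ and $\Pr(|w_j|>0.9)\le0.69$.

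These bounds add up to less than $1$, so we may fix an outcome in which none of the events occurs. Then $0.99\le|x^-|\le1.01$. From $x^+=x^-+2tw_j$ and $g=x^--z^-$ we get
\[
 f_j(x^+)=(1+2t)f_j(x^-)-2tf_j(z^-),\qquad |x^+|\le|x^-|+1.8t.
\]
Hence $(1+\eps)(|x^-|+1.8t)\ge(1+2t)(1-\eps)|x^-|-0.02t(1+\eps)$. After rearranging,
\[
 1.01\eps\ge\eps|x^-|\ge t\big((1-\eps)|x^-|-0.91(1+\eps)\big)\ge0.06t=1.2\eps,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:pairs}
An $N$-embedding with finitely many values can be conditioned on a subset of its values so that every pair is distorted with probability at most $\delta'=4\delta/N$.
\end{lemma}

\begin{proof}
As long as some pair is distorted by remaining maps of total probability greater than $\delta/\lfloor N/2\rfloor$, delete these maps. Any $\lfloor N/2\rfloor$ pairs involve at most $N$ points. Hence the process stops after fewer than $\lfloor N/2\rfloor$ steps, and the deleted maps have total probability at most $\delta$. Finally, $\delta/((1-\delta)\lfloor N/2\rfloor)\le4\delta/N$.
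\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}(i)]
There is an integer $K\ge cn/(\eps^2d)$ such that the conclusion of Lemma~\ref{lem:flip} holds for any collection of at most $K$ maps. If $\eps\le\frac1{100}$ and $10^{-9}n/(\eps^2d)\ge1$, this follows from the lemma. Otherwise $\eps$ is bounded below by a universal constant. We then take $K=\lceil n/d\rceil-1\ge n/(2d)$ and use a nonzero vector in the common kernel.

Suppose the embedding takes $M$ values, and condition it as in Lemma~\ref{lem:pairs}. Its $K$ most likely values (all of them, if there are fewer) have total probability at least $\min(1,K/M)$. Therefore $\frac1{20}\min(1,K/M)<\delta'$. Since $\delta'\le\frac1{50}$, we obtain $M>K/(20\delta')\ge cM_*$.
\end{proof}

\subsection{Nonlinear maps}

For a symmetric matrix $\Gamma$ with $\|\Gamma\|\le1$, a \emph{$\Gamma$-pair} is a centered, jointly Gaussian pair $(y,y')$ of vectors in $\R^n$ with $\E yy^T=\E y'y'^T=I/n$ and $\E yy'^T=\Gamma/n$. Gebelein's inequality~\cite{Geb}, which in this form follows from the Hermite expansion in an eigenbasis of $\Gamma$, says that $|\mathrm{Cov}(g(y),g(y'))|\le\|\Gamma\|\,\mathrm{Var}\,g(y)$ for square integrable $g$.

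\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
By Lemma~\ref{lem:pairs} we may assume that $f$ takes at most $M$ values and distorts each pair with probability at most $\delta'=4\delta/N\le4\eps^2$.

Let $\bar y$ be obtained by rounding the coordinates of $y$ down to multiples of $\eps/\sqrt n$. Put $F(y)=f(\bar y)-f(0)$ if $f$ does not distort $\{0,\bar y\}$, and $F(y)=0$ otherwise. Then $F$ is a Borel map and $|F(y)|\le2(|y|+1)$. Define
\[
 \Phi_f(y,y')=\langle F(y),F(y')\rangle-\langle y,y'\rangle,\qquad R=1+|y|^2+|y'|^2.
\]
We always have $|\Phi_f|\le CR$. By polarization, $|\Phi_f|\le C_0\eps R$ unless $f$ distorts the set $\{0,\bar y,\bar y'\}$. Thus for all fixed $y,y'$,
\begin{equation}\label{eq:Phi}
 \Pr_f\big(|\Phi_f(y,y')|>C_0\eps R\big)\le3\delta'.
\end{equation}

\emph{Step 1: linear parts.} By~\eqref{eq:Phi}, $\E_f\E\,\Phi_f^2\le C\eps^2$ for any $\Gamma$-pair. Call a value of $f$ \emph{regular} if $\E\,\Phi_f^2\le C_1\eps^2$ for the $\rho I$-pairs with $\rho=0,\frac12,1$. For a suitable $C_1$ the regular values have total probability at least $1/2$.

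Fix a regular value. Write $F(y)=Ay+h(y)$, where $Ay$ is the Hermite component of degree one, and put $S=A^TA/n$. Let $w_r$ be the squared $L_2$ norm of the component of degree $r$. Regularity gives $\sum_rw_r\rho^r=\rho+O(\eps)$ for $\rho=0,\frac12,1$. The first relation says that $w_0=O(\eps)$. Subtracting twice the second from the third then gives $\sum_{r\ge2}w_r=O(\eps)$.

For independent $y,y'$, the orthogonal projection of $\Phi_f$ onto the bilinear functions is $y^T(A^TA-I)y'$, and its $L_2$ norm is $\|S-I/n\|_\HS$. Altogether, since $1/n\le\eps$,
\begin{equation}\label{eq:regular}
 \E|h(y)|^2\le C\eps,\quad|\tr S-1|\le C\eps,\quad\|S-I/n\|_\HS\le C\eps,\quad\|S\|\le C\eps.
\end{equation}

\emph{Step 2: removing the nonlinear part.} Keep the regular value $f$ fixed. Call $\Gamma$ \emph{good for $f$} if $\|\Gamma\|\le\frac12$ and a $\Gamma$-pair satisfies $\Pr(|\Phi_f|>C_0\eps R)\le0.01$. Let $\tau(\Gamma)=\tr((S-I/n)\Gamma)$. We claim that if $\Gamma$ and $\Gamma'$ are good, then
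\begin{equation}\label{eq:claim}
 |\tau(\Gamma)-\tau(\Gamma')|\le C_2\big(\eps+\sqrt\eps\,\|\Gamma-\Gamma'\|\big).
\end{equation}
Put $\zeta_\Gamma(y)=\frac12\tau(\Gamma)+\langle A\Gamma y,h(y)\rangle$. For a $\Gamma$-pair, the difference $\Phi_f-\zeta_\Gamma(y)-\zeta_\Gamma(y')$ equals
\[
 \big(y^T(A^TA-I)y'-\tau(\Gamma)\big)+\langle h(y),A(y'-\Gamma y)\rangle+\langle h(y'),A(y-\Gamma y')\rangle+\langle h(y),h(y')\rangle.
\]
The first term is centered and has variance at most $2\|S-I/n\|_\HS^2$. The vector $y'-\Gamma y$ is independent of $y$ and has covariance at most $I/n$, so the second term has second moment at most $\|S\|\,\E|h|^2$. The same holds for the third. The fourth has $L_1$ norm at most $\E|h|^2$. By~\eqref{eq:regular}, the whole expression has $L_1$ norm $O(\eps)$.

Since $\Gamma$ is good and $\E R=3$, it follows that $|\zeta_\Gamma(y)+\zeta_\Gamma(y')|\le C_3\eps$ with probability at least $0.98$. Let $g$ be $\zeta_\Gamma/(10C_3\eps)$ clipped to $[-1,1]$. Clipping is odd and $1$-Lipschitz, so by Gebelein's inequality
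\[
 \E g(y)^2\le\E\big(g(y)+g(y')\big)^2\le0.01+4\cdot0.02=0.09.
\]
Hence $|\zeta_\Gamma(y)|\le10C_3\eps$ with probability at least $0.91$, and the same is true of $\zeta_{\Gamma'}(y)$. Also,
\[
 \E|\langle A(\Gamma-\Gamma')y,h(y)\rangle|\le\|\Gamma-\Gamma'\|\sqrt{\tr S\cdot\E|h|^2}\le C\sqrt\eps\,\|\Gamma-\Gamma'\|.
\]
Some $y$ satisfies both bounds on $\zeta$ and makes the last inner product at most twice its mean absolute value. This proves~\eqref{eq:claim}.

\emph{Step 3: changing one sign.} Let $t=40C_2\eps$ and $K=\lfloor c_1n/(\eps^2d)\rfloor$, where $c_1$ is so small that $v:=2t^2Kd/n\le10^{-5}$. For small $\eps$ we have $K\ge1$. Take the $K$ most likely regular values (all of them, if there are fewer). Their total probability is at least $\frac12\min(1,K/M)$. Let $f_j$ be $f$ conditioned to be one of them, and attach the index $j$ to the objects defined above.

We shall show that
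\begin{equation}\label{eq:goal}
 \min(1,K/M)<6000\,\delta'.
\end{equation}
This implies the theorem, because $6000\delta'<1$ for small $\eps$. Suppose~\eqref{eq:goal} fails. Then~\eqref{eq:Phi} holds for $f_j$ with the bound $10^{-3}$. Consequently any fixed $\Gamma$ with $\|\Gamma\|\le\frac12$ is good for $f_j$ with probability at least $0.9$.

Let $P_i$ be the orthogonal projection onto the row space of $A_i$. Let $\Pi$ be the spectral projection of $\sum_iP_i$ for the eigenvalues not exceeding $2Kd/n$; its rank is at least $n/2$. The matrices $Q_i=\Pi P_i\Pi$ satisfy
\[
 0\le Q_i\le I,\qquad\tr Q_i\le d,\qquad\sum_iQ_i^2\le(2Kd/n)I.
\]
For independent symmetric signs $\sigma_i$, independent of $j$, let $B=t\sum_i\sigma_iQ_i$. Let $B_s$ be the same sum with $\sigma_j$ replaced by $s\in[-1,1]$, and put
\[
 \Gamma^\pm=\tfrac12\sin B_{\pm1},\qquad Y=\frac12\int_{-1}^1\sqrt{\tr S_j\cdot\tr(S_jB_s^2)}\,ds.
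\]
For small $\eps$ we have $\tr S_j\le1.1$, so $\E Y\le1.1\sqrt v$ and $\Pr(Y>0.01)\le\frac12$. As in~\eqref{eq:flip}, the probability that $\Gamma^+$ or $\Gamma^-$ is not good for $f_j$ is at most $0.2$. The probability that $0$ or $\Pi/2$ is not good is also at most $0.2$. Fix an outcome in which all four matrices are good and $Y\le0.01$.

Applying~\eqref{eq:claim} to $\Pi/2$ and $0$ gives $\tr(S_j\Pi)\ge\frac12-C\sqrt\eps\ge0.4$. The Hilbert-Schmidt inner product of $A_j\Pi P_j$ and $A_j$ is $n\tr(S_j\Pi)$, so by the Cauchy-Schwarz inequality
\[
 \tr(S_jQ_j)=\frac1n\|A_j\Pi P_j\|_\HS^2\ge\frac{(\tr S_j\Pi)^2}{\tr S_j}\ge\frac17.
\]
Duhamel's formula reads
\[
 \frac{d}{ds}\sin B_s=t\,\mathrm{Re}\int_0^1e^{iuB_s}Q_je^{i(1-u)B_s}\,du.
\]
It shows that $\|\Gamma^+-\Gamma^-\|\le t$ and $|\tr(\Gamma^+-\Gamma^-)|\le td$. Moreover, $\|(e^{iuB_s}-I)S_j^{1/2}\|_\HS\le|u|\sqrt{\tr(S_jB_s^2)}$. Replacing the two exponentials by $I$, one at a time, we get
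\[
 \big|\tr\big(S_je^{iuB_s}Q_je^{i(1-u)B_s}\big)-\tr(S_jQ_j)\big|\le\sqrt{\tr S_j\cdot\tr(S_jB_s^2)}.
\]
Integration over $u$ and $s$ yields
\[
 \tau_j(\Gamma^+)-\tau_j(\Gamma^-)\ge t\Big(\frac17-Y-\frac dn\Big)\ge\frac t{10}.
\]
By~\eqref{eq:claim}, the left side is at most $t/40+C_2\sqrt\eps\,t$. For small $\eps$ this is a contradiction.
\end{proof}

\subsection{Entropy of directions and the shortest lists}

\begin{lemma}\label{lem:entropy}
Let $v_1,\dots,v_K$ be polynomial maps of degree at most $2$ from $\R^p$ to a Euclidean space. On the set $\Theta$ where none of them vanishes, put $u_j=v_j/|v_j|$ and
\[
 \varrho(\theta,\theta')^2=\frac1K\sum_j|u_j(\theta)-u_j(\theta')|^2.
\]
For $0<\eta\le1$, the space $(\Theta,\varrho)$ has an $\eta$-net with at most $(2/\eta)^{Cp}$ elements.
\end{lemma}

\begin{proof}
Consider the sets $U_\theta=\{(j,a):\langle a,v_j(\theta)\rangle>0\}$. By Warren's theorem~\cite{Warren} (see also~\cite{GJ}), any $m\ge p$ polynomials of degree at most $2$ in $p$ variables have at most $(Cm/p)^p$ sign patterns. Hence this class of sets has VC dimension at most $Cp$. By Dudley's bound~\cite[Theorem~8.3.18]{Ver}, its indicators have an $\eta$-net of size $(2/\eta)^{Cp}$ in $L_2$ of any probability measure. Take $j$ uniform and $a$ standard Gaussian. Then
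\[
 \Pr(U_\theta\triangle U_{\theta'})=\frac1{\pi K}\sum_j\angle\big(u_j(\theta),u_j(\theta')\big)\ge\frac{\varrho(\theta,\theta')^2}{2\pi},
\]
and the lemma follows after adjusting $C$.
\end{proof}

We now describe the distribution from which the list is drawn. The hypothesis of Theorem~\ref{thm:bits} is in force, so $\eps^2d$ is large and $\eps\ge n^{-1/2}$. Put $\lambda=\eps^2d\log n$.

By~\cite[Theorem~3.1]{Wolff} there is a random matrix $B$, a multiple of $PHD$, which distorts any given vector by $\eps/8$ (in $\ell_2$) with probability at most $e^{-\lambda}$. Here $P$ has $O(d\log n)$ rows with $k=O(\lambda^2)$ nonzero entries each, and $\|B\|\le\|B\|_\HS=\sqrt n$. That theorem requires $k\le n$; if $k>n$ we take $B=I$. Let $G$ be an independent standard Gaussian matrix with $d$ rows, and set
\[
 f=\mu^{-1}GB,\qquad\mu=\E\|Ge_1\|_q\ge\sqrt{2/\pi}\,d^{1/q}.
\]
In either case $f$ can be applied with $O(n\log n+d^3\log^3n)$ operations.

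\begin{prop}\label{prop:parameters}
Let $f_1,\dots,f_K$ be independent copies of $f$, and let $v_1,\dots,v_K\colon\R^p\to\R^n$ be polynomial maps of degree at most $2$. There is a universal $c_0>0$ such that if $p\le c_0\eps^2dK$, then
\[
 \Pr\big(\exists\,\theta\in\R^p\ \ \forall j\colon\ f_j\text{ distorts }v_j(\theta)\big)\le\exp(-c_0\eps^2dK).
\]
\end{prop}

\begin{proof}
If $f_j$ distorts $v_j$, then either $B_j$ distorts $v_j$ by $\eps/3$, or $\mu^{-1}G_j$ distorts $B_jv_j$ by $\eps/3$. One of these alternatives holds on a set $J$ of at least $K/2$ indices. Since $\eps^2d$ is large, factors $C^K$ in the probability are harmless. We may therefore fix $J$ and the alternative. Note that a distorted vector is nonzero.

In the first case, apply Lemma~\ref{lem:entropy} to $(v_j)_{j\in J}$ with $\eta=\eps/(10\sqrt n)$. The net has at most $e^{Cp\log n}$ elements. If $\theta'$ is a net point within $\eta$ of $\theta$, then $|u_j(\theta)-u_j(\theta')|\le\sqrt2\,\eta$ for at least half of the indices in $J$. For these indices $B_j$ distorts $u_j(\theta')$ by $\eps/8$, because $\|B_j\|\le\sqrt n$. The probability of the first case is thus at most $e^{Cp\log n}2^Ke^{-\lambda K/4}$, which is small enough.

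In the second case, condition on the matrices $B_j$, and let $u_j$ and $\varrho$ refer to the polynomial maps $(B_jv_j)_{j\in J}$. For a unit vector $u$ put $\Delta_j(u)=\mu^{-1}\|G_ju\|_q-1$. We estimate the increments as Schechtman~\cite{Sch} does. For unit vectors $u,u'$, the vectors $G_j(u+u')$ and $G_j(u-u')$ are independent. Write the latter as $|u-u'|g$ with $g$ standard Gaussian. Given the former, $\Delta_j(u)-\Delta_j(u')$ is an odd function of $g$ with Lipschitz constant at most $2|u-u'|/\sqrt d$. Gaussian concentration gives, for all real $s$,
\[
 \E e^{s(\Delta_j(u)-\Delta_j(u'))}\le e^{2s^2|u-u'|^2/d},\qquad\E e^{s\Delta_j(u)}\le e^{2s^2/d}.
\]

Fix signs $\sigma_j$ and let $Z_\theta=\sum_{j\in J}\sigma_j\Delta_j(u_j(\theta))$. This process has subgaussian increments with respect to $C\sqrt{K/d}\,\varrho$, and each $Z_\theta$ is subgaussian with parameter $C\sqrt{K/d}$. By Lemma~\ref{lem:entropy}, the entropy integral of $\varrho$ is at most $C\sqrt p$. Dudley's inequality~\cite[Theorem~8.1.6]{Ver} gives
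\[
 \Pr\Big(\sup_\theta Z_\theta>C\sqrt{K/d}\,(\sqrt p+x)\Big)\le Ce^{-x^2}.
\]
In the second case $\sup_\theta Z_\theta>\eps K/6$ for one of at most $2^K$ choices of signs. It remains to take $x=c\eps\sqrt{dK}$ and to choose $c_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}(ii)]
Draw $M$ independent copies of $f$ and let $K=\lfloor\delta M\rfloor+1$. Then $\eps^2dK\ge CNn$. Suppose that a set $\{x_1,\dots,x_N\}$, with repetitions allowed, is distorted by $K$ of the maps. There are at most $\binom MK\le(e/\delta)^K$ ways to choose these maps. There are at most $N^{2K}$ ways to name a distorted pair $(a_j,b_j)$ of indices for each of them.

For each choice, apply Proposition~\ref{prop:parameters} with $\theta=(x_1,\dots,x_N)$, $v_j(\theta)=x_{a_j}-x_{b_j}$ and $p=Nn$. The probability that such a set exists is at most
\[
 (eN^2/\delta)^K\exp(-c_0\eps^2dK)\le\exp(-c_0\eps^2dK/2)\le e^{-Nn}.
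\]

For subspaces, let $\theta$ consist of $x_1,\dots,x_N$ and of real coefficients $\alpha_{ji}$, and put $v_j(\theta)=\sum_i\alpha_{ji}x_i$. Now $p=Nn+NK$, which is at most $c_0\eps^2dK$ when $d\ge CN/\eps^2$. The same estimate applies.
\end{proof}

\subsection{Concentration of $\|Au\|_1$ under limited independence}

Polynomials of high degree in a Gaussian variable have very heavy tails, so the usual moment method is not suitable for their sums. Following Gopalan and Yehudayoff~\cite{GY}, we use the elementary symmetric polynomials $e_r(a)$ of $a\in\R^d$ instead.

Tao~\cite{Tao} proved that the means $s_r=e_r(a)/\binom dr$ of arbitrary real numbers satisfy
\[
 |s_r|^{1/r}\le C\sqrt{r/m}\,\max\big(|s_m|^{1/m},|s_{m+1}|^{1/(m+1)}\big),\qquad1\le m<r\le d.
\]
Since $d/r\le\binom dr^{1/r}\le ed/r$, and $e_r=0$ for $r>d$, this implies
\begin{equation}\label{eq:tao}
 |e_r|^{1/r}\le C\max\big(|e_m|^{1/m},|e_{m+1}|^{1/(m+1)}\big)\qquad\text{for all }r\ge m.
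\end{equation}

\begin{lemma}\label{lem:symmetric}
Let $1\le m\le2L$ be an integer and $v>0$. Let $a_1,\dots,a_d$ be random variables with $\E\,e_r(a)^2\le v^r/r!$ for $r\le m+1$. If $T\ge Ce^{L/m}\sqrt{v/L}$, then with probability at least $1-e^{-L}$,
\[
 \#\{i:|a_i|>T\}\le9L\qquad\text{and}\qquad\Big|\sum_{i:\,|a_i|\le T}a_i\Big|\le15LT.
\]
\end{lemma}

\begin{proof}
Put $s=\sqrt{m/v}$. Then $\E\sum_{r\le m+1}s^{2r}e_r^2\le e^m$. So with probability at least $1-e^{-L}$ we have $s^r|e_r|\le e^{(m+L)/2}$ for all $r\le m+1$. We work on this event.

By~\eqref{eq:tao} and the inequality $L/m\le e^{L/m}$, for $r\ge m$,
\[
 |e_r|^{1/r}\le Ce^{L/(2m)}\sqrt{v/m}\le T/2.
\]
Also $1/s\le T/2$. Hence $|e_r|T^{-r}\le e^{(m+L)/2}2^{-r}$ for every $r$. With $b_i=a_i/T$, it follows that
\begin{equation}\label{eq:disc}
 \prod_i|1+zb_i|\le2e^{(m+L)/2}\le e^{3L}\qquad\text{for complex }|z|\le1.
\end{equation}
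Taking $z=\sqrt{-1}$ gives $\sum_i\log(1+b_i^2)\le6L$, which proves the first assertion.

For real $b$, let $\psi(b)=b$ if $|b|\le1$ and $\psi(b)=1/b$ otherwise. The Fourier expansion of the logarithm shows that
\[
 \frac1{2\pi}\int_0^{2\pi}\log|1+be^{i\theta}|\,(1\pm\cos\theta)\,d\theta=\log^+|b|\pm\tfrac12\psi(b).
\]
Integrating the logarithm of~\eqref{eq:disc} against these two nonnegative weights gives $|\sum_i\psi(b_i)|\le6L$. The terms with $|b_i|>1$ contribute at most $9L$, and the second assertion follows.
\end{proof}

Until the end of this subsection, $G_1,\dots,G_d$ are independent random variables with
\begin{equation}\label{eq:G}
 \E G_i^2=1,\qquad\E G_i^r\le r^{r/2}\ \ (r\text{ even}),\qquad\Pr(|G_i|\le s)\le s+2\eps\ \ (s\ge0).
\end{equation}
The next lemma uses the mollification technique of Kane, Nelson and Woodruff~\cite{KNW}.

\begin{lemma}\label{lem:sandwich}
For every even $\nu\ge2$ there are polynomials $P_\nu^\pm$ of degree at most $\nu$ such that $P_\nu^-(t)\le|t|\le P_\nu^+(t)$ on $\R$ and
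\[
 \E(P_\nu^+-P_\nu^-)(G_i)\le C\Big(\frac1\nu+\frac\eps{\sqrt\nu}\Big),\qquad\E(P_\nu^+-P_\nu^-)(G_i)^2\le\frac C\nu.
\]
\end{lemma}

\begin{proof}
Let $Z$ have density $\kappa(z)$ proportional to $z^{-4}\sin^4(z/4)$. Then $\E Z^2<\infty$. The Fourier transform of $\kappa$ is supported in $[-1,1]$, so $\kappa$ and all its derivatives are bounded by $1/2$. Put $\tau=\sqrt\nu/8$ and
\[
 F^+(t)=\E|t+Z/\tau|,\qquad F^-(t)=t\,(F^+)'(t)=t\,\E\sgn(t+Z/\tau).
\]
By the symmetry of $Z$ we have $F^-(t)\le|t|\le F^+(t)$ and
\[
 F^+(t)-F^-(t)=\tau^{-1}\E\,|Z|\mathbf 1_{\{|Z|>\tau|t|\}}.
\]
This difference is at most $C/\tau$. By~\eqref{eq:G}, its mean at $t=G_i$ is at most $C(\tau^{-2}+\eps/\tau)$.

Since $(F^+)''(t)=2\tau\kappa(\tau t)$, we have $|(F^+)^{(\nu)}|\le\tau^{\nu-1}$. Hence each of $F^\pm$ differs from its Taylor polynomial $T^\pm$ of degree $\nu-1$ at zero by at most $R(t)=\tau^{\nu-1}t^\nu/(\nu-1)!$. Set $P_\nu^\pm=T^\pm\pm R$. These polynomials enclose $|t|$, and $P_\nu^+-P_\nu^-\le F^+-F^-+4R$. Finally,
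\[
 \big(\E R(G_i)^2\big)^{1/2}\le\frac\nu\tau\big(e\tau\sqrt{2/\nu}\big)^\nu\le8\sqrt\nu\,2^{-\nu}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:moments}
Let $d\ge C\eps^{-2}L$ and $l\ge Cl_*$. If $(W_1,\dots,W_d)$ has the same mixed moments of total degree at most $l$ as $(G_1,\dots,G_d)$, then
\[
 \Pr\Big(\Big|\sum_i\big(|W_i|-\E|G_i|\big)\Big|>\eps d\Big)\le\delta.
\]
\end{prop}

\begin{proof}
It suffices to prove the bound $4e^{-L}$, since replacing $L$ by $2L$ only changes the constants. Write $\rho=d/L$; thus $\eps^2\rho$ is large. Let $\nu_1=2\lceil\eps^{-1/2}\rceil$. Choose an even $\nu_2$ with $\nu_1\le\nu_2\le C/\eps$ and $\E(P_{\nu_2}^+-P_{\nu_2}^-)(G_i)\le\eps/4$ for all $i$. Split
\[
 P_{\nu_2}^\pm=Q+Q^\pm,\qquad Q=P_{\nu_1}^+.
\]
By Lemma~\ref{lem:sandwich}, $\E Q(G_i)^2\le C$ and $\E Q^\pm(G_i)^2\le C\sqrt\eps$. Put
\[
 a_i=Q(W_i)-\E Q(G_i),\qquad a_i^\pm=Q^\pm(W_i)-\E Q^\pm(G_i),
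\]
\[
 m_1=\Big\lceil\frac{4L}{\log(\eps^2\rho)}\Big\rceil,\qquad m_2=\Big\lceil\frac{8L}{\log\rho}\Big\rceil,\qquad T=\frac{\eps\rho}{200}.
\]
Both $m_1$ and $m_2$ are at most $2L$. Since $\log\rho\le(1+2\log(1/\eps))\log(\eps^2\rho)$, both $2(m_1+1)\nu_1$ and $2(m_2+1)\nu_2$ are at most $Cl_*\le l$.

For $r\le m_1+1$ we can therefore compute $\E\,e_r(a)^2$ with $G$ in place of $W$. For independent centered variables it equals $e_r$ of their variances, so it is at most $v^r/r!$ with $v=Cd$. The same holds for $a^\pm$ and $r\le m_2+1$, with $v=C\sqrt\eps\,d$.

The condition on $T$ in Lemma~\ref{lem:symmetric} reads $\eps^2\rho\ge Ce^{2L/m}v/d$. Its right side is at most $C(\eps^2\rho)^{1/2}$ for $a$ and at most $C(\eps^2\rho)^{1/4}$ for $a^\pm$. So the lemma applies to all three sequences.

Next, the variables $G_i^2-1$ are centered and subexponential, and $4m_2\le l$. Bernstein's moment bound gives $\E(\sum_i(W_i^2-1))^{2m_2}\le(Cm_2d)^{m_2}$. Therefore
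\[
 \Pr\Big(\sum_iW_i^2>2d\Big)\le(C/\rho)^{m_2}\le e^{-L}.
\]

Assume that none of the four exceptional events occurs. Let $J$ be the set of indices at which $|a_i|$, $|a_i^+|$ or $|a_i^-|$ exceeds $T$. Then $\#J\le27L$. For each of the three sequences, at most $18L$ terms of modulus at most $T$ have their index in $J$. Hence
\[
 \Big|\sum_{i\notin J}(a_i+a_i^\pm)\Big|\le2(15+18)LT\le\eps d/3.
\]
The choice of $\nu_2$ gives $a_i+a_i^--\eps/4\le|W_i|-\E|G_i|\le a_i+a_i^++\eps/4$. So the indices outside $J$ contribute at most $7\eps d/12$ in absolute value. By the Cauchy-Schwarz inequality, those in $J$ contribute at most $\sqrt{54Ld}+27L\le\eps d/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(i)]
Let $W=Au$, and let $G$ be the corresponding vector for a matrix with independent entries. The mixed moments of $W$ and $G$ agree up to degree $l$. Conditions~\eqref{eq:G} hold with $\eps/4$ in place of $\eps$. For signs this follows from the inequalities of Khintchine and Berry-Esseen.

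In the Gaussian case $\E|G_i|=\sqrt{2/\pi}$. For signs, $|\E|G_i|-\sqrt{2/\pi}|\le\frac32\|u\|_\infty$ by~\cite[Proposition~4.10]{Wolff} with $k=n$. Apply Proposition~\ref{prop:moments} with $\eps/4$, and note that $\sqrt{\pi/2}\,(\frac14+\frac38)<1$.
\end{proof}

\subsection{The lower bound on independence}

We first bias one row in a way that a few of its entries cannot detect. Then we couple the biases of different rows through a linear code. This resembles the composition of dual polynomials~\cite{She}; for the use of codes, compare~\cite{BGP}.

\begin{lemma}\label{lem:row}
Let $\eps\le c$ and $n\ge1/\eps$, and let $s$ be the largest even integer not exceeding $1/(600\eps)$. Let $X\in\R^n$ have independent standard Gaussian or symmetric sign coordinates, and put $W=n^{-1/2}\sum_jX_j$. There is a function $\varphi$ with $|\varphi|\le1$ such that $\E\,\varphi(X)|W|\ge2\eps$ and $\varphi(X)$ is orthogonal to every function of at most $s/2$ coordinates.
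\end{lemma}

\begin{proof}
Put $\omega=5\sqrt s$. Then $\omega$ is large and $\omega+1\le\sqrt n$. The characteristic function $\chi(\xi)$ of $W$ is $e^{-\xi^2/2}$ or $\cos^n(\xi/\sqrt n)$. In both cases $\chi\ge0$ everywhere (recall that $n$ is even) and $\chi\ge1/2$ on $[-1,1]$. For $|\xi|\le\sqrt n$, both $\chi(\xi)$ and $|\chi''(\xi)|$ are at most $(1+\xi^2)e^{-\xi^2/4}$.

The formula $\pi|t|=\int_\R(1-\cos\xi t)\xi^{-2}\,d\xi$ gives
\[
 -\pi\,\E|W|\cos\omega W=\int_\R\frac{\chi(\omega+\xi)+\chi(\omega-\xi)-2\chi(\omega)}{2\xi^2}\,d\xi.
\]
Splitting the integral at $|\xi|=1$, we see that it is at least
\[
 (\omega+1)^{-2}-2\chi(\omega)-\max_{|\xi|\le1}|\chi''(\omega+\xi)|.
\]
For large $\omega$ we conclude that $-\E|W|\cos\omega W\ge1/(4\omega^2)=1/(100s)$.

Divide the coordinates into groups $I_1,\dots,I_s$, each of size at least $n/(2s)$. Let $Z_h=\exp(i\omega n^{-1/2}\sum_{j\in I_h}X_j)$. Its mean $\alpha_h$ lies in $[0,\alpha]$, where $\alpha=e^{-25/4}$. Expand
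\[
 e^{i\omega W}=\sum_{U\subseteq\{1,\dots,s\}}\ \prod_{h\in U}(Z_h-\alpha_h)\prod_{h\notin U}\alpha_h.
\]
The terms with $\#U\le s/2$ have total modulus at most $2^s(\alpha(1+\alpha))^{s/2}\le10^{-s}$. Let $\varphi$ be $-\frac12$ times the real part of the sum of the other terms. Then $|\varphi|\le1$ and
\[
 \E\,\varphi(X)|W|\ge\frac12\Big(\frac1{100s}-10^{-s}\Big)\ge\frac1{300s}\ge2\eps.
\]
Given at most $s/2$ coordinates, each term of $\varphi$ has a centered factor whose group contains none of them. This proves the orthogonality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(ii)]
Take $s$ and $\varphi$ from Lemma~\ref{lem:row}. Since $\E\varphi(X)=0$, both functions $1\pm\varphi$ are probability densities with respect to the law of $X$. The means of $|W|$ under them differ by at least $4\eps$. Changing the sign of $\varphi$ if necessary, we may assume that the mean under $1+\varphi$ is at distance at least $2\eps$ from $\sqrt{2/\pi}$.

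Let $r=\lfloor\log_2(1/\delta)\rfloor-2\ge cL$ and $m=1+\lfloor c_1L/\log(d/L)\rfloor$. If $c_1$ is small, then $\sum_{i<m}\binom di<2^r$. We can therefore choose $y_1,\dots,y_d\in\mathbb F_2^r$ greedily so that any $m$ of them are linearly independent. For uniform $\theta\in\mathbb F_2^r$ put $b_i=(-1)^{\langle y_i,\theta\rangle}$. Given $\theta$, draw the rows $A_1,\dots,A_d$ independently, with densities $1+b_i\varphi$.

With respect to a matrix with independent entries, $A$ has density
\[
 \E_\theta\prod_i\big(1+b_i\varphi(A_i)\big)=1+\sum_{\#U>m}\Big(\E_\theta\prod_{i\in U}b_i\Big)\prod_{i\in U}\varphi(A_i).
\]
Fix any $ms/2$ entries. Every $U$ in the sum contains a row with at most $s/2$ of these entries. The corresponding term is therefore orthogonal to all functions of the fixed entries. So the entries of $A$ have the required distribution and are $l$-wise independent with $l=ms/2\ge cl_*$.

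Finally, $\theta=0$ with probability $2^{-r}\ge4\delta$. On this event the coordinates of $Au$ are independent copies of $W$ under the density $1+\varphi$, and their second moments are at most $2$. By Chebyshev's inequality, $d^{-1}\|Au\|_1$ is at distance less than $\eps$ from its conditional mean with conditional probability at least $1-2/(\eps^2d)\ge1/2$. It is then at distance more than $\eps$ from $\sqrt{2/\pi}$. Hence $f$ distorts $u$ with probability at least $2\delta$.
\end{proof}

\end{document}
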